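# A Dichotomy for Optimal Control of Markov Decision Processes Under Signal Temporal Logic Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which bounded signal temporal logic (STL) formulae admit tractable optimal control of Markov decision processes (MDPs) as the number $N$ of time steps per time unit grows. Every formula has a computable *flag number* $d\in\mathbb N\cup\{\infty\}$. If $d$ is finite, the smallest state augmentation has size $\Theta(N^d)$ and is realized by $d$ flags. Cost-optimal control under a constraint on the satisfaction probability can then be solved exactly, and learned model-free, in polynomial time. If $d$ is infinite, the smallest augmentation has size $2^{\Theta(N)}$ and deciding feasibility is PSPACE-complete for that fixed formula. For formulae without singleton time intervals, approximation does not help: it is PSPACE-hard to distinguish sure satisfaction from satisfaction with any fixed small probability, and policies need exponentially many memory states to exceed that probability.

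## I. Introduction

Signal temporal logic (STL) [2] is widely used to state timed requirements for systems modeled as Markov decision processes (MDPs). Satisfaction depends on the whole run, so planning and reinforcement learning (RL) methods first add information about the history to the state. The size of this augmentation governs their cost.

Aksaray *et al.* [3] store a window of past states, which gives a state space exponential in the time bounds. Venkataraman *et al.* [4] replace the window by a few counters, called flags, for formulae with two temporal layers. Kalagarla, Jain, and Nuzzo [1] use flags to reduce cost-optimal control under a probabilistic STL constraint to a constrained MDP (CMDP). They treat two layers with a common inner window and leave more general formulae open. Recently, Bozkurt *et al.* [5] have handled full STL by storing a list of clock valuations that may grow along the run, and So *et al.* [6] have constructed history-dependent optimal policies for a nested fragment over deterministic systems. These constructions do not say when a small augmentation exists, or whether another method can succeed when none does.

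We answer both questions for every bounded formula. The formula is fixed and all its time bounds are multiplied by $N$, which is the same as sampling with step $1/N$. We make three contributions.

1. We compute the exact number of flags that a formula needs. When it is finite, flags are optimal among all augmentations up to a constant factor, and control and learning take polynomial time (Theorem 1).
2. For every other formula without singleton intervals, attaining any fixed positive satisfaction probability requires exponentially many memory states and is PSPACE-hard, even when sure satisfaction is possible (Theorem 2).
3. If singleton intervals are allowed, exact feasibility is still PSPACE-complete for every formula of infinite flag number (Theorem 3).

Thus, unless P = PSPACE, *the control problem of [1] is solvable in polynomial time for a given formula if and only if it is solvable by flags.*

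On the monitoring side, the closest earlier result is an example of Maler, Nickovic, and Pnueli [7] of a bounded formula that no deterministic timed automaton recognizes. Determinization is possible for signals of bounded variability [8], and a gap between logarithmic and linear space is known for regular languages over sliding windows [9]. We know of no earlier classification of STL formulae by the complexity of control.

Our proofs borrow the stacking of unit time intervals from [10] and the bounded variability of operators with non-singleton intervals from [12]. Our critical boundaries are analogous to the memorable values of register automata [11]. The inapproximability proof starts from the theorem of Condon *et al.* [13] and uses a recursive composition in the spirit of [14].

## II. Preliminaries

All asymptotic constants and polynomial degrees may depend on the formula.

**Signal Temporal Logic.** Formulae are given by
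$$\phi:=\mathsf{true}\mid p\mid\neg\phi\mid\phi\wedge\phi\mid\phi\,\mathbf U_{[a,b]}\,\phi,$$
where $p$ is a predicate and $0\le a\le b$ are integers. Rational bounds can be rescaled. We write $\mathbf F_{[a,b]}\phi=\mathsf{true}\,\mathbf U_{[a,b]}\phi$ and $\mathbf G_{[a,b]}\phi=\neg\mathbf F_{[a,b]}\neg\phi$. A formula is *non-punctual* if $a<b$ in all its intervals.

Let $\Sigma$ be the finite set of possible truth assignments to the predicates, called *labels*. At *rate* $N$, a label sequence $w$ satisfies $\phi_1\mathbf U_{[a,b]}\phi_2$ at step $t$ if, for some $t'\in[t+aN,t+bN]$, $\phi_2$ holds at $t'$ and $\phi_1$ holds throughout $[t,t']$. This is the convention of [2].

The horizon $hrz(\phi)$ is the largest sum of upper bounds along a chain of nested operators. Put $K=hrz(\phi)+1$, and let $L_N\subseteq\Sigma^{KN}$ be the set of sequences that satisfy $\phi$ at step $0$. We restrict all time quantifiers to steps below $KN$, which does not affect $L_N$.

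**Finite-Horizon MDPs.** An MDP $\mathcal M$ has finite state and action sets $\mathcal S,\mathcal A$, an initial state, a labeling $\mathcal S\to\Sigma$, and horizon $H=KN-1$. Its rational transition probabilities and its costs in $[0,1]$ are listed for each step. Policies may be randomized and history-dependent. We write $V^\pi$ for the expected total cost of $\pi$, and $Pr^\pi(\phi)$ for the probability that its label sequence lies in $L_N$.

**State Augmentations.** An *augmentation* is a deterministic automaton with time-dependent transitions that reads the labels. Its *size* is its largest number of states at one step. It is a *monitor* if its final state determines membership in $L_N$. The *residual* of a prefix is the set of continuations that extend it to a word of $L_N$. The smallest monitor has size
$$W(N)=\max_t\ \#\{\text{residuals of prefixes of length }t\}.$$

A *flag monitor* with $d$ flags has a finite control, independent of $N$, and $d$ registers with values in $\{0,\dots,N-1\}$. At step $t$, let $j=t\bmod N$. The control sees the label, whether $j+1=N$, and which registers hold $j+1$. It then changes state and may write $j$ into a register. The size of such a monitor is $O(N^d)$. A register with value $r$ amounts to a countdown flag $(r-t)\bmod N$ of the kind used in [1], [4].

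## III. Problem Formulation

We study the problem of [1] for an arbitrary fixed formula $\phi$.

**Problem 1.** Given a rate $N$, an MDP $\mathcal M$, and a rational threshold $p_{thres}$, minimize $V^\pi$ subject to $Pr^\pi(\phi)\ge p_{thres}$.

For a feasible instance with optimum $V^*$, a policy is *$\epsilon$-optimal* if $V^\pi\le V^*+\epsilon$ and $Pr^\pi(\phi)\ge p_{thres}-\epsilon$.

An augmentation is *sufficient* at rate $N$ if every feasible instance has a $1/7$-optimal policy that depends only on the time, the MDP state, and the automaton state. This is a weak requirement for an augmentation chosen before the dynamics are known.

Section IV defines the flag number and treats the finite case. Section V treats the infinite case. All proofs are in the Appendix.

## IV. Reduction to CMDP

### A. The Flag Number

Write $w\in\Sigma^{KN}$ as an array with $K$ rows and $N$ columns, placing $w_{kN+j}$ in row $k$ and column $j$. The MDP produces this array row by row. Read column by column, it is a word of length $N$ over $\Gamma=\Sigma^K$.

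**Lemma 1.** *One can compute a finite monoid $\mathbb M$, a morphism $h:\Gamma^*\to\mathbb M$, and a map $\chi:\mathbb M\to\{0,1\}$ such that, for every $N$, the array with columns $\gamma_0,\dots,\gamma_{N-1}$ lies in $L_N$ if and only if $\chi(h(\gamma_0\cdots\gamma_{N-1}))=1$. Moreover, $h(\gamma)^2=h(\gamma)$ for $\gamma\in\Gamma$, and $\mathbb M$ is aperiodic: $g^n=g^{n+1}$ for all $g\in\mathbb M$ and large $n$.*

A *partial column* of height $k\le K$ is an element $u\in\Sigma^k$. It is completed to a column $uy$ by any $y\in\Sigma^{K-k}$. A *past* is a nonempty word $X$ of partial columns whose heights are nonincreasing and differ overall by at most one. The pasts of length $N$ are exactly the prefixes of label sequences at rate $N$. A *completion* of $X$ completes each of its letters, and its *product* is the image under $h$ of the resulting word.

Let $E(u)$ be the subsemigroup generated by all $h(uy)$, and put $E(u_1\cdots u_n)=E(u_1)\cdots E(u_n)$. Let $\ell=|\mathbb M|$. Each element of $E(u)$ is a product of at most $\ell$ generators, and the generators are idempotent. Hence:

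- **(E1)** $E(u)E(u)=E(u)$, so repeating letters does not change $E(X)$.
- **(E2)** If every letter of $X$ is repeated at least $\ell$ times, each element of $E(X)$ is the product of some completion of the resulting word.
- **(E3)** Appending a label $\sigma$ to a partial column $u$ gives $E(u\sigma)\subseteq E(u)$.

Consider a boundary $P|Q$ in a past $PQ$, where $P$ ends with $u$ and $Q$ starts with $v$. Its *signature* is $(E(P),u,v,E(Q))$. The boundary is *critical* if $u,v$ have equal height and
$$\chi\big(\alpha\,h(uy)\,\beta\big)\ne\chi\big(\alpha\,h(vy)\,\beta\big)\tag{1}$$
for some $\alpha\in E(P)$, $\beta\in E(Q)$, and $y$. Informally, some future can detect the exact position of the boundary.

The *flag number* $d(\phi)$ is the supremum, over all pasts, of the number of critical boundaries.

**Lemma 2.** *If $P|UQ$ and $PU|Q$ have the same signature, then so do all boundaries $PU^i|U^{m-i}Q$, $0\le i\le m$. The flag number is computable. If it is infinite, there are pasts of length $O(m)$ with at least $m$ critical boundaries for every $m$.*

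### B. Optimality of the Flag Construction

The next two lemmas show that a monitor must remember the positions of the critical boundaries, and needs only a bounded amount of other information.

**Lemma 3.** *If a past of length $n$ has $s$ critical boundaries, then $W(N)\ge r^s$ for all integers $r\ge1$ and $N\ge n(\ell+2r)$.*

Call a boundary *simple* if its two partial columns have equal height and differ in exactly one entry.

**Lemma 4.** *If $d(\phi)<\infty$, one can construct a flag monitor with $d(\phi)$ flags. If $d(\phi)=\infty$, there are pasts with arbitrarily many simple critical boundaries.*

In the product of an MDP with a monitor, satisfaction is a terminal reachability event, and Problem 1 becomes a CMDP. This gives our first result.

**Theorem 1.** *Let $d=d(\phi)$.*

*(a) The smallest monitor and the smallest sufficient augmentation both have size $\Theta(N^d)$ if $d<\infty$, and $2^{\Theta(N)}$ if $d=\infty$.*

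*(b) If $d<\infty$, Problem 1 reduces to a CMDP with $O(|\mathcal S|N^d)$ states and is solvable exactly in polynomial time.*

*(c) If $d<\infty$, a model-free algorithm returns an $\epsilon$-optimal policy for every feasible instance with probability at least $1-\delta$. Its running time and number of episodes are polynomial in $|\mathcal S|$, $|\mathcal A|$, $N$, $1/\epsilon$, and $\log(1/\delta)$.*

## V. The Control Problem for Infinite Flag Number

A large augmentation does not by itself make control hard, since a policy can be tailored to one MDP and an algorithm need not build a product. We now exclude these alternatives.

### A. Non-Punctual Formulae

For a non-punctual formula, the truth value on a complete run is sensitive to the exact timing of only a bounded number of label changes.

**Lemma 5.** *Let $\phi$ be non-punctual. There is a constant $\kappa$ such that every $w\in\Sigma^{KN}$ has a set $Z$ of at most $\kappa$ columns, computable in polynomial time, with the following property. Let $T$ be a set of steps, no two consecutive. Suppose that for each $t\in T$ we have $w_t=w_{t+1}$, and that $t-1,t,t+1$ lie in one row and in columns outside $Z$. Then replacing $w_t$ by $w_{t-1}$ for all $t\in T$ does not change membership in $L_N$.*

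If there are many critical boundaries, different futures must therefore detect different ones. The formula then acts as an addressable memory.

**Lemma 6.** *Let $\phi$ be non-punctual with $d(\phi)=\infty$. For all large $N$, one can compute in polynomial time a prefix, $m=\Omega(N)$ positions in it, two labels $\sigma_i^0,\sigma_i^1$ for each position, and completions $Y^1,\dots,Y^m$ with the following property. For $x\in\{0,1\}^m$, let $X[x]$ be the prefix with $\sigma_i^{x_i}$ in position $i$. Then*
$$X[x]\text{ completed by }Y^i\text{ satisfies }\phi\iff x_i=1.$$

**Theorem 2.** *Let $\phi$ be non-punctual with $d(\phi)=\infty$, and fix $\delta\in(0,1/2)$.*

*(a) There is $c>0$ such that, for all large $N$, some MDP with $O(N)$ states has $\max_\pi Pr^\pi(\phi)=1$, while every policy with at most $2^{cN}$ memory states has $Pr^\pi(\phi)\le\delta$. The policy and its memory updates may be randomized, time-dependent, and tailored to the MDP.*

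*(b) It is PSPACE-hard to distinguish MDPs with $\max_\pi Pr^\pi(\phi)=1$ from MDPs with $\max_\pi Pr^\pi(\phi)\le\delta$.*

*(c) Unless BPP = PSPACE, no polynomial-time learner returns, with probability at least $2/3$ on every MDP with $\max_\pi Pr^\pi(\phi)=1$, a polynomial-time executable policy with $Pr^\pi(\phi)\ge2\delta$.*

### B. Arbitrary Formulae

Lemma 6 can fail when singleton intervals are allowed. Individual bits can still be read by *random* completions, with a small advantage and up to an affine term. For a literal $l$ over $x$, let $l(x)\in\{0,1\}$ be its value.

**Lemma 7.** *Let $d(\phi)=\infty$. In time polynomial in $m$, one can describe a rate $N$, prefixes $X[x]$ for $x\in\{0,1\}^m$, a rational $\Delta>0$, and two distributions $D_l^+,D_l^-$ on completions for each literal $l$, such that:*

*(i) $X[x]$ is fixed outside $m$ successive time windows, and the $k$-th window depends only on $x_k$. Each window is preceded and followed by at least four fixed labels.*

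*(ii) Each $D_l^\pm$ is a mixture of at most two distributions with independent labels.*

*(iii) The probability $A_l^\pm(x)$ that $X[x]$ completed according to $D_l^\pm$ satisfies $\phi$ is affine in $x$, and $A_l^+(x)-A_l^-(x)=\Delta\, l(x)$.*

**Theorem 3.** *For every formula with $d(\phi)=\infty$, deciding whether an instance of Problem 1 is feasible is PSPACE-complete.*

## VI. Case Studies

### A. Case Study 1: Arbitrary Nesting

Suppose predicates occur only within subformulae $\mathbf F_{[a,b]}\psi$ or $\mathbf G_{[a,b]}\psi$ with $a<b$ and $\psi$ propositional. The truth values of such a subformula are determined by the first and last occurrence of $\psi$, respectively $\neg\psi$, in each row (Appendix E). Recording these gives a monitor of polynomial size, so $d(\phi)<\infty$. The tractability of the fragment of [1] thus extends to unequal windows and to any nesting above these subformulae, including until.

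### B. Case Study 2: Bounded Response

The formula $\mathbf G_{[0,1]}(p\to\mathbf F_{[0,1]}q)$ has finite flag number, since only the earliest pending deadline matters. Now require the robot to remain at the target for one time unit:
$$\phi=\mathbf G_{[0,1]}\big(p\to\mathbf F_{[0,1]}\mathbf G_{[0,1]}q\big).$$
Let $p$ be arbitrary during the first $N$ steps, and let $q$ fail only at step $N+i$, where $0\le i<N$. Among the steps $0,\dots,N$, the formula $\mathbf F_{[0,1]}\mathbf G_{[0,1]}q$ then fails exactly at $i$. So $\phi$ holds if and only if $p$ is false at step $i$. Hence $W(N)\ge2^N$, the flag number is infinite, and Theorem 2 applies.

### C. Case Study 3: A Punctual Formula

The restriction in Theorem 2 is needed, unless P = PSPACE. For $\phi=\mathbf F_{[0,1]}(p\oplus\mathbf F_{[1,1]}p)$, all prefixes of length $N$ have distinct residuals, so $d(\phi)=\infty$. A run can violate $\phi$ only if its second row repeats its first.

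Let $\pi_0$ always play one fixed action. Call a row *heavy* if, from some state at step $N-1$, $\pi_0$ produces it next with probability above $\epsilon$. There are at most $|\mathcal S|/\epsilon$ heavy rows, and they can be listed by extending prefixes of probability above $\epsilon$.

Relax the objective by also accepting all runs whose first row is not heavy. The relaxed objective has a monitor of size $O(|\mathcal S|/\epsilon)$ and can be maximized exactly. Switching to $\pi_0$ after a first row that is not heavy loses at most $\epsilon$. Thus $\max_\pi Pr^\pi(\phi)$ can be approximated within $\epsilon$ in time polynomial in the input size and $1/\epsilon$.

## VII. Conclusions

The flag number determines the smallest state augmentation of a bounded STL formula and the complexity of exact control. For non-punctual formulae, it also determines whether approximation and learning are tractable. We have not optimized the dependence on the formula, which can be large. Two questions remain open: the classification of approximate control for punctual formulae, and the case of time bounds that grow independently of one another.

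## References

[1] K. C. Kalagarla, R. Jain, and P. Nuzzo, "Model-free reinforcement learning for optimal control of Markov decision processes under signal temporal logic specifications," arXiv:2109.13377, 2021.

[2] O. Maler and D. Nickovic, "Monitoring temporal properties of continuous signals," FORMATS/FTRTFT, 2004.

[3] D. Aksaray, A. Jones, Z. Kong, M. Schwager, and C. Belta, "Q-learning for robust satisfaction of signal temporal logic specifications," CDC, 2016.

[4] H. Venkataraman, D. Aksaray, and P. Seiler, "Tractable reinforcement learning of signal temporal logic objectives," L4DC, 2020.

[5] A. K. Bozkurt, S. Zhang, and Y. Motai, "Reward machines for signal temporal logic," arXiv:2608.13625, 2026.

[6] O. So, W. Sharpless, S. Herbert, and C. Fan, "Value functions for temporal logic: Optimal policies and safety filters," arXiv:2605.01051, 2026.

[7] O. Maler, D. Nickovic, and A. Pnueli, "Real time temporal logic: Past, present, future," FORMATS, 2005.

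[8] D. Ničković and N. Piterman, "From MTL to deterministic timed automata," FORMATS, 2010.

[9] M. Ganardi, D. Hucke, and M. Lohrey, "Querying regular languages over sliding windows," FSTTCS, 2016.

[10] J. Ouaknine, A. Rabinovich, and J. Worrell, "Time-bounded verification," CONCUR, 2009.

[11] M. Benedikt, C. Ley, and G. Puppis, "What you must remember when processing data words," AMW, 2010.

[12] R. Alur, T. Feder, and T. A. Henzinger, "The benefits of relaxing punctuality," *J. ACM*, vol. 43, 1996.

[13] A. Condon, J. Feigenbaum, C. Lund, and P. Shor, "Random debaters and the hardness of approximating stochastic functions," *SIAM J. Comput.*, vol. 26, 1997.

[14] E. Halperin and R. Krauthgamer, "Polylogarithmic inapproximability," STOC, 2003.

[15] R. McNaughton and S. Papert, *Counter-Free Automata*. MIT Press, 1971.

[16] E. Altman, *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

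[17] C. Jin, Z. Allen-Zhu, S. Bubeck, and M. I. Jordan, "Is Q-learning provably efficient?" NeurIPS, 2018.

[18] I. Kremer, N. Nisan, and D. Ron, "On randomized one-round communication complexity," *Comput. Complexity*, vol. 8, 1999.

[19] A. N. Trahtman, "The Černý conjecture for aperiodic automata," *Discrete Math. Theor. Comput. Sci.*, vol. 9, 2007.

## Appendix

### A. Proof of Lemma 1

A step is a pair (row, column), ordered lexicographically, and adding $aN$ changes only the row. By induction on a subformula $\psi$, for each row $k$ the statement "$\psi$ holds in row $k$, column $j$" is a first-order formula in $j$ over the ordered column word, independent of $N$. The accepted column words therefore form an effectively regular language with an aperiodic syntactic monoid [15]. We take this monoid, its morphism $h$, and the indicator $\chi$ of its accepting set.

Duplicating a column of $w$ produces $w\circ\rho$, where $\rho$ is nondecreasing, onto, and satisfies $\rho(t+N+1)=\rho(t)+N$. It maps each interval $[t,t']$ onto $[\rho(t),\rho(t')]$. By induction, $\psi$ holds for $w\circ\rho$ at step $t$ and rate $N+1$ if and only if it holds for $w$ at step $\rho(t)$ and rate $N$. So duplication never changes acceptance, and $h(\gamma)^2=h(\gamma)$. ∎

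### B. Proof of Lemma 2

Equal signatures give $E(P)E(U)=E(P)$ and $E(U)E(Q)=E(Q)$. Also, $P$ and $U$ have the same last letter, and $U$ and $Q$ have the same first letter. In particular, $U$ has constant height. So $PU^mQ$ is a past for every $m\ge0$, and the stated boundaries share one signature. Boundaries inside $P$ and $Q$ keep their signatures.

Let $C$ be the number of possible signatures. Criticality depends only on the signature. If a past has more than $C$ critical boundaries, two of them share a signature, and pumping gives $m$ critical boundaries in length $O(m)$. Thus $d\le C$ or $d=\infty$.

In a shortest past with at least $s$ critical boundaries, mark $s$ of them. No stretch of unmarked boundaries repeats a signature, since otherwise we could delete the factor between the repetitions. This past has length at most $(s+1)(C+1)$. Exhaustive search for $s\le C+1$ computes $d$. ∎

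### C. Proof of Lemma 3

Let the past be $X_0\cdots X_{n-1}$ and put $B=\ell+2r$. Stretch it to length $N$ by placing $X_i$ in the columns $[c_i,c_{i+1})$, where $c_0=0$, $c_n=N$, and $c_i=iB+2o_i$ otherwise. The offset $o_i$ ranges over $\{0,\dots,r-1\}$ at critical boundaries and is $0$ elsewhere. Each letter is repeated at least $\ell+2$ times. A change of height is never critical, so we obtain $r^s$ prefixes of the same length.

Take two of them, $X'$ and $X''$, with $o_i'<o_i''$, and let $c=c_i'$. The columns $c-2,\dots,c+1$ read $u,u,v,v$ in $X'$ and $u,u,u,u$ in $X''$. Let $\alpha,\beta,y$ satisfy (1). The last generator of $\alpha$ and the first generator of $\beta$ are idempotent, so there are $y^-,y^+$ with
$$\alpha\,h(uy^-)=\alpha,\qquad h(vy^+)\,\beta=\beta.\tag{2}$$

By (E2), complete the columns of $X'$ before $c-2$ with product $\alpha$, and those after $c+1$ with product $\beta$. Complete the four middle columns by either $(y^-,y,y^+,y^+)$ or $(y^-,y^-,y,y^+)$. On $X'$, the two products are $\alpha h(uy)\beta$ and $\alpha h(vy)\beta$, so exactly one completion is accepted. On $X''$, the two products are equal by idempotency. The residuals therefore differ. ∎

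### D. Proof of Lemma 4

We describe a procedure that is correct for every formula, and then bound its memory.

*Configurations.* A configuration consists of a past $X=S_1\cdots S_r$ of any length, split into nonempty segments, and a partition of the $N$ columns into successive nonempty intervals $J_1,\dots,J_r$. All letters of $S_i$ and all columns of $J_i$ in the observed prefix have the same height. Let $u_i$ be the first letter of $S_i$, and let $h(S,y)$ be the product of $h(uy)$ over the letters $u$ of $S$, in order. For a completion $Y=Y_0\cdots Y_{N-1}$ of the observed prefix, define
$$\mathrm{val}(Y)=\prod_{i=1}^r\Big[\Big(\prod_{j\in J_i}h(u_iY_j)\Big)\,h(S_i,Y_{\max J_i})\Big].$$
We maintain two invariants:

- **(I1)** $\chi(\mathrm{val}(Y))$ is the truth value of $\phi$ on the observed prefix completed by $Y$.
- **(I2)** No boundary inside a segment is critical in $X$.

Both hold initially, when $X$ is a single partial column of height zero and $J_1$ contains all columns.

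*Reading a label.* Suppose $\sigma$ arrives in column $j$. Then $j$ is the first column of some $J_i$. If $J_i=\{j\}$, append $\sigma$ to every letter of $S_i$. Otherwise, insert before $S_i$ the one-letter segment $u_i\sigma$ with interval $\{j\}$, and remove $j$ from $J_i$.

The new value of a completion equals the old value of that completion with $\sigma$ prefixed to its $j$-th entry. So (I1) persists. At each boundary inside a segment, the two sets in the signature can only shrink, by (E1) and (E3). If its letters were extended, a new witness $y$ in (1) would give an old witness $\sigma y$. So (I2) persists.

*Merging.* After each label, merge adjacent segments of equal height, together with their intervals, whenever the boundary between them is not critical. This preserves (I2). To check (I1), let $v_1\cdots v_n$ be the merged segment and $y_1,\dots,y_m$ the entries of $Y$ over the merged interval. Up to repeated factors, both the old and the new contribution to $\mathrm{val}(Y)$ are products of $h(v_iy_j)$ along a lattice path from $(1,1)$ to $(n,m)$ with steps $(1,0)$, $(0,1)$, and $(1,1)$.

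Consider a diagonal step from $(i,j)$ to $(i+1,j+1)$, and let $P|Q$ be the boundary of $X$ between $v_i$ and $v_{i+1}$. The whole product before the step is some $\alpha\in E(P)$, and the product after it is some $\beta\in E(Q)$. By idempotency,
$$\alpha\beta=\alpha\,h(v_iy_j)\,\beta=\alpha\,h(v_{i+1}y_{j+1})\,\beta.$$
Since the boundary is not critical,
$$\chi(\alpha\beta)=\chi\big(\alpha\,h(v_{i+1}y_j)\,\beta\big)=\chi\big(\alpha\,h(v_iy_{j+1})\,\beta\big).$$
A diagonal can thus be exchanged for either adjacent corner without changing $\chi$. These exchanges connect all the paths, which proves (I1).

*Memory.* After merging, all boundaries between segments are critical, except for at most one change of height, whose column is given by the current time. If $d<\infty$, the columns of the other boundaries fit in $d$ registers.

For each segment $S$, the control stores its first and last letters and the sets $E(S^z)$. Here $S^z$ appends the label string $z$ to every letter of $S$, and $z$ ranges over all strings that keep the height at most $K$. These data take finitely many values and can be updated under appending and concatenation. They determine criticality between segments, and at the final step they determine $\mathrm{val}=h(X)$. The test $J_i=\{j\}$ compares $j+1$ with a register or with $N$. The only new column that may need storing is $j$. This is a flag monitor with $d$ flags.

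*Simple boundaries.* Suppose columns $j-1$ and $j$ lie in one interval at the start of a row. The boundary created between them during that row has the form $u\sigma|u\sigma'$. If it survives merging, it is critical and simple. Hence, if every past had at most $C'$ simple critical boundaries, each row would add at most $C'$ boundaries. The procedure would then use boundedly many segments, and $W(N)$ would be polynomial. For $d=\infty$ this contradicts Lemmas 2 and 3. ∎

### E. Proof of Lemma 5

Let $\mathbf U$ denote until without time bounds. We have
$$\phi_1\mathbf U_{[a,b]}\phi_2\equiv\mathbf F_{[a,b]}\phi_2\wedge\mathbf G_{[0,a]}(\phi_1\mathbf U\phi_2),$$
where $\mathbf G_{[0,a]}$ is omitted if $a=0$. For the direction from right to left at step $t$, take the earlier of a witness for $\mathbf F$ and a witness for $\mathbf U$ at $t+aN$. We may therefore assume that $\phi$ uses only Boolean connectives, $\mathbf U$, and $\mathbf F_{[a,b]}$ with $a<b$.

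For each subformula $\mathbf F_{[a,b]}\psi$ and each row, put into $Z$ the first and last column in which $\psi$ holds on $w$, if there are any. This bounds $|Z|$ by a constant.

Let $\tau,\tau'$ be the truth sequences of a subformula before and after the replacement. We prove by induction that
$$\tau'_t=\tau_t\ \ (t\notin T),\qquad\tau_t=\tau_{t+1}\ \text{ and }\ \tau'_t=\tau_{t-1}\ \ (t\in T).\tag{3}$$
Since $0\notin T$, this suffices. Predicates satisfy (3), and Boolean connectives preserve it.

For $\mathbf U$, we have $\tau_{KN}=0$ and $\tau_t=g_t(\tau_{t+1})$. The map $g_t$ is determined by the operands at $t$ and is constant or the identity, hence idempotent. For $t\in T$, the induction hypothesis gives $g_t=g_{t+1}$ and $g'_t=g'_{t-1}=g_{t-1}$. Working backwards from $\tau'_{t+1}=\tau_{t+1}$, we obtain in turn $\tau_t=\tau_{t+1}$, $\tau'_t=\tau_{t-1}$, and $\tau'_{t-1}=\tau_{t-1}$. At all other steps the two recursions agree.

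Finally, because $a<b$, the formula $\mathbf F_{[a,b]}\psi$ holds in row $k$, column $j$ if and only if one of the following holds:

- the last occurrence of $\psi$ in row $k+a$ is in a column $\ge j$;
- $\psi$ occurs in a row strictly between $k+a$ and $k+b$;
- the first occurrence of $\psi$ in row $k+b$ is in a column $\le j$.

By (3) for $\psi$ and the choice of $Z$, the replacement preserves the existence and positions of these first and last occurrences. So $\tau'=\tau$. The three conditions are also constant on $t-1,t,t+1$ for $t\in T$, since these columns avoid $Z$. This gives (3). ∎

### F. Proof of Lemma 6

By Lemma 2, there is a past with $s=\Omega(N)$ critical boundaries that can be stretched to a past $X$ of length $N$ by repeating each letter at least $\ell+3$ times. At the $i$-th critical boundary, the columns $c_i-1,c_i,c_i+1$ read $u,v,v$. These windows are disjoint.

Take $\alpha,\beta,y$ from (1). By (E2), there is a completion $Y^i$ with product $\alpha$ before column $c_i$, entry $y$ at $c_i$, and product $\beta$ after it. Under $Y^i$, replacing $v$ by $u$ in column $c_i$ changes the truth value. Make this replacement one entry at a time. Some step changes the truth value, which gives two partial columns $u_i^0,u_i^1$ that differ in one entry and lead to rejection and acceptance, respectively. Let $w^{i,0},w^{i,1}$ be the two complete sequences, and let $Z_i$ be the union of their sets from Lemma 5.

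Draw an arc $i\to i'$ if $i'\ne i$ and $Z_i$ meets the window of $i'$. Out-degrees are at most $2\kappa$, so every induced subgraph has a vertex of total degree at most $4\kappa$. A greedy choice gives an independent set $I$ of size at least $s/(4\kappa+1)$.

For $x\in\{0,1\}^I$, obtain $X[x]$ from $X$ by putting $u_i^{x_i}$ in column $c_i$ for each $i\in I$. Fix $i\in I$. Then $X[x]$ completed by $Y^i$ arises from $w^{i,x_i}$ by copying some entries from column $c_{i'}-1$ into column $c_{i'}$, for $i'\in I\setminus\{i\}$. Each overwritten entry equals its right neighbor, and these windows avoid $Z_i$. By Lemma 5, the truth value is $x_i$. ∎

### G. Proof of Lemma 7

*Blocks.* By Lemmas 2 and 4, there are pasts $PU^nQ$ whose boundaries $PU^i|U^{n-i}Q$ share a simple critical signature $(E(P),u,v,E(Q))$. Replace $U$ by a power so that $E:=E(U)$ satisfies $EE=E$. Then repeat every letter of $P,U,Q$ exactly $\ell$ times. The word $U$ starts with $v$, ends with $u$, and has length at least four. Define the blocks
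$$B_0=U\,uuu\,U,\qquad B_1=U\,uvv\,U.$$
They differ in one row only. By (E1) and (E2), the products of the completions of each of $U,B_0,B_1$ are exactly the elements of $E$.

Call $(\alpha,\beta)\in E(P)\times E(Q)$ *live* if
$$\chi\big(\alpha e_1h(uy)e_2\beta\big)\ne\chi\big(\alpha e_1h(vy)e_2\beta\big)\tag{4}$$
for some $e_1,e_2\in E$ and $y$, and *dead* otherwise. A live pair exists because $E(P)=E(P)E$ and $E(Q)=EE(Q)$. The *successors* of $(\alpha,\beta)$ are the pairs $(\alpha g,g'\beta)$ with $g,g'\in E\cup\{1\}$. Successors of dead pairs are dead. Passing from $uuu$ to $uuv$ to $uvv$ gives:

**(D)** If completed blocks and copies of $U$ stand between the two elements of a dead pair, switching any block between $B_0$ and $B_1$, with its completion unchanged, does not change $\chi$.

The successor relation is transitive and the set of pairs is finite. So we can fix a live pair $(\alpha,\beta)$ that is a successor of each of its live successors.

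*Resets.* We claim that there are $e,f\in E$ with $\alpha e=\alpha$ and $f\beta=\beta$ such that, for all $g\in E$,
$$\alpha ge=\alpha\ \text{ or }\ (\alpha ge,\beta)\text{ is dead},\qquad fg\beta=\beta\ \text{ or }\ (\alpha,fg\beta)\text{ is dead}.\tag{5}$$
We use the minimal-rank argument for aperiodic automata (cf. [19]). Let $\mathcal C=\{\xi\in\alpha E:(\xi,\beta)\text{ is live}\}$. Factoring $e_1$ in (4) shows that $\mathcal C$ is nonempty. By the choice of $(\alpha,\beta)$, we have $\alpha\in\mathcal C$, and right multiplication by elements of $E$ takes any element of $\mathcal C$ to any other. It never takes an element of $\alpha E\setminus\mathcal C$ into $\mathcal C$.

Choose $e_0\in E$ so that $I=\mathcal Ce_0\cap\mathcal C$ is nonempty and as small as possible. Given $\xi,\xi'\in I$, choose $g\in E$ with $\xi ge_0=\xi'$. The set $Ige_0\cap\mathcal C=\mathcal Ce_0ge_0\cap\mathcal C$ is nonempty and contained in $I$, so it equals $I$ by minimality. Thus $ge_0$ permutes $I$. By aperiodicity this permutation is the identity, so $\xi=\xi'$ and $I=\{\xi\}$.

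Choose $g_1,g_2\in E$ with $\alpha g_1e_0=\xi$ and $\xi g_2=\alpha$. Then $e=g_1e_0g_2$ has the required properties. The construction of $f$ is symmetric.

*Queries.* Take $e_1,e_2,y$ from (4). As in (2), choose $y^\pm$ with $e_1h(uy^-)=e_1$ and $h(vy^+)e_2=e_2$. Complete the two copies of $U$ in a block with products $e_1$ and $e_2$, and the middle columns by $(y,y^+,y^+)$ or $(y^-,y,y^+)$.

On $B_0$, both completions have product $e_1h(uy)h(uy^+)e_2$. On $B_1$, their products are $e_1h(uy)e_2$ and $e_1h(vy)e_2$. Name them $R^+$ and $R^-$ so that, on $B_1$ between $\alpha$ and $\beta$, $R^+$ is accepted and $R^-$ is rejected.

*The distributions.* Let $z=(x_1,1-x_1,\dots,x_m,1-x_m)$, so that literals correspond to indices $i\le2m$. Put
$$X[x]=P\,U\,B_{z_1}\,U\,B_{z_2}\,U\cdots B_{z_{2m}}\,U\,Q,$$
and let $N$ be its length. This gives (i). Define $D_i^\pm$ as follows.

- Complete $P$ and $Q$ with products $\alpha$ and $\beta$.
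- Complete each displayed $U$ with product $e$ if it lies to the left of block $i$, and with product $f$ otherwise.
- Complete block $i$ by $R^\pm$.
- Complete all other blocks by independent uniform labels.

Scan the product from the left towards block $i$. By (5), each block together with the following $U$ either returns the product to $\alpha$ or makes it dead when paired with $\beta$. We say that the scan *survives* or *dies*. It survives $B_c$ with a fixed probability $\lambda_c$, which is positive because the block may have product $e$. The scan from the right has survival probabilities $\mu_c>0$ in the same way.

*The difference.* Use the same random labels in $D_i^+$ and $D_i^-$. If $z_i=0$, the outcomes agree. If either scan dies, (D) lets us switch block $i$ to $B_0$, and they agree again. If $z_i=1$ and both scans survive, only $D_i^+$ is accepted. Hence
$$A_i^+(x)-A_i^-(x)=z_i\prod_{j<i}\lambda_{z_j}\prod_{j>i}\mu_{z_j}=\Delta_i z_i.$$
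Here $\Delta_i>0$ does not depend on $x$, because the blocks come in complementary pairs and the partner of block $i$ is $B_0$ when $z_i=1$.

*Affinity.* Let block $i$ belong to pair $k_0$. Split the acceptance probability over the following events.

1. The left scan first dies in pair $k<k_0$. It reaches that pair with product $\alpha$ with probability $(\lambda_0\lambda_1)^{k-1}$. By (D), all later pairs can be replaced by fixed ones. This contribution depends only on $x_k$.
2. The left scan survives all pairs before $k_0$, and the right scan first dies in pair $k>k_0$. The probabilities of reaching pair $k_0$ with product $\alpha$ and pair $k$ with product $\beta$ do not depend on $x$. By (D), pairs $k_0,\dots,k-1$ can be replaced by fixed ones. This contribution depends only on $x_k$.
3. Both scans survive all pairs other than $k_0$. This contribution depends only on $x_{k_0}$.

A sum of functions of single bits is affine. Finally, let $\Delta=\min_i\Delta_i$, and replace $D_i^+$ by its mixture with $D_i^-$ in which $D_i^+$ has weight $\Delta/\Delta_i$. This gives (ii) and (iii). All numbers have polynomially many bits. ∎

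### H. Proof of Theorem 1

*(a) and (b).* Lemmas 3 and 4 give $W(N)=\Theta(N^d)$ for finite $d$. For infinite $d$, Lemmas 2 and 3 with $r=2$ give $W(N)=2^{\Omega(N)}$, and trivially $W(N)\le|\Sigma|^{KN}$.

Histories of $\mathcal M$ correspond bijectively to histories of its product with a monitor. In the product, $Pr^\pi(\phi)$ is the expectation of a terminal indicator. A feasible finite-horizon CMDP has an optimal randomized Markov policy, given by a linear program over occupancy measures [16]. This proves (b) and shows that monitors are sufficient.

Conversely, suppose an augmentation has size less than $(W(N)-2)/|\Sigma|^2$. It then reaches the same state on two prefixes $X,X'$ of equal length that have the same first and last labels and distinct residuals, neither empty nor full.

Write $\phi(X,Y)\in\{0,1\}$ for the truth value under the completion $Y$. The function $\phi(X,\cdot)-\phi(X',\cdot)$ is not constant. After renaming, there are therefore $Y,Y'$ with
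$$\phi(X,Y)-\phi(X,Y')=1,\qquad\phi(X',Y)-\phi(X',Y')\le0.$$

Let an MDP emit $X$ or $X'$ with equal probability and end in a common state. There it offers $Y$ at cost $1$ and $Y'$ at cost $0$. Let $p_0$ be the satisfaction probability of always choosing $Y'$, and put $p_{thres}=p_0+1/2$. Choosing $Y$ exactly after $X$ is feasible at cost $1/2$.

A policy based on the augmentation chooses $Y$ with the same probability $\theta$ in both cases. To be $\epsilon$-optimal it needs $\theta\le1/2+\epsilon$ and $\theta/2\ge1/2-\epsilon$, which forces $\epsilon\ge1/6$. So the augmentation is not sufficient.

*(c).* We apply the Lagrangian scheme of [1] to the product, with a grid of multipliers. By [17], in an episodic MDP with $S$ states, $A$ actions, horizon $H$, and rewards in $[0,1]$, optimistic Q-learning has regret $O(\sqrt{H^4SAT\log(SAT/\delta)})$ over $T$ steps with probability at least $1-\delta$. The uniform mixture of its episode policies is thus within $\epsilon$ of optimal after polynomially many episodes.

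Let $\epsilon<1$ and $B=(H+7)/\epsilon$. For each $\lambda$ in an $\epsilon$-grid of $[0,B]$, rescale the costs and learn a policy $\pi_\lambda$ that minimizes $V^\pi+\lambda(p_{thres}-Pr^\pi(\phi))$ within $\epsilon$. Its objective value is at most $V^*+\epsilon$. So for every $\lambda\in[0,B]$, one of the learned policies has objective value at most $V^*+2\epsilon$. By the minimax theorem, some mixture $\pi$ of them satisfies
$$V^\pi+B\max\{0,\,p_{thres}-Pr^\pi(\phi)\}\le V^*+2\epsilon.$$

Estimate the cost of each $\pi_\lambda$ within $\epsilon$ and its satisfaction probability within $\epsilon/B$ by roll-outs. Minimize the estimated left side over mixtures by linear programming. The true left side for the resulting mixture is at most $V^*+6\epsilon$. Since $V^*\le H+1$, this mixture is $6\epsilon$-optimal. Rescaling $\epsilon$ and taking a union bound completes the proof. ∎

### I. Proof of Theorem 2

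By Lemma 6, an MDP can *write* bits $x_1,\dots,x_m$ in time order by emitting $X[x]$, forgetting each bit once it is written. It can then *query* one index $i$ by emitting $Y^i$, and $\phi$ holds exactly when $x_i=1$. By fixing all but a constant fraction of the bits to $0$, we obtain any constant number of free steps before each remaining bit and before the query.

*(a).* We adapt the standard lower bound for the index problem (cf. [18]). Let $g=2^{\lceil2/\delta\rceil}$, and split the bits into $n=\Omega(N)$ groups of size $g$. For each group $j$, the MDP draws an independent uniform $z_j\in\{1,\dots,g\}$ and writes a $1$ only in position $z_j$ of the group. It then passes through a single common state, displays a uniform group $j$, and queries the position in that group chosen by the policy. This takes $O(N)$ states, and a policy that remembers $z$ always succeeds.

Let $Q$ be the memory of a policy at the common state. If $Q$ takes at most $2^n$ values, independence gives $\sum_jI(z_j;Q)\le I(z;Q)\le n$ bits. By Fano's inequality, the success probability is at most
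$$\frac1n\sum_j\frac{I(z_j;Q)+1}{\log_2g}\le\frac2{\log_2g}\le\delta.$$

*(b).* Condon *et al.* [13] prove the following. Every PSPACE language has a polynomial-time verifier that uses logarithmically many coins and reads a constant number of bits of a polynomially long string. The string is written in turns by a prover and a uniformly random player. Members are accepted with probability $1$ for some prover, and non-members with probability at most a constant below $1$ for every prover.

For each coin sequence, write the verifier's test as a fixed number of clauses, padding with tautologies. We obtain a CNF formula $\Psi$ whose $n$ variables are set in order, each by the prover or by a fair coin. For some constant $\eta>0$, it is PSPACE-hard to distinguish the following cases:

- **Yes:** the prover can always satisfy all clauses.
- **No:** every prover satisfies an expected fraction at most $1-\eta$ of the clauses.

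Fix $k$ with $(1-\eta/2)^k\le\delta/2$. Choose $r$, polynomially bounded in $n$, with $(2rn)^ke^{-r\eta^2/2}\le\delta/2$. Let $\Psi^r$ consist of $r$ copies of $\Psi$ on disjoint variables, played one after another. Take a complete tree of depth $k$ in which each internal node has its own copy of $\Psi^r$ and one outgoing edge for each of the $2rn$ literals. Order these edges by variable, with complementary literals adjacent.

The MDP first traverses the tree depth-first. Each variable is set, by the policy or by a coin as prescribed, just before the first of its two edges is entered. At each leaf, the MDP writes the conjunction of the $k$ literals on the path to that leaf. The traversal is determined by the time, so the state holds only the $k$ variable values on the current path.

The MDP then descends from the root. At each node it draws a uniform clause of that node's formula, and the policy chooses one of its literals as the next edge. The leaf reached is queried. Thus $\phi$ holds if and only if all $k$ chosen literals are true. There are $(2rn)^k$ leaves and $O(k)$ free steps suffice for each, so the rate $N$ and the size of the MDP are polynomial.

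In the yes case, the policy satisfies all clauses at all nodes and succeeds surely.

In the no case, fix a node and one of its $r$ copies of $\Psi$. Given the history before that copy, its expected satisfied fraction is at most $1-\eta$, because a randomized prover could simulate the interleaved play at other nodes. By the Azuma–Hoeffding inequality, the satisfied fraction at the node exceeds $1-\eta/2$ with probability at most $e^{-r\eta^2/2}$. With probability at least $1-\delta/2$, this happens at no node. In that event, the descent succeeds with probability at most $(1-\eta/2)^k\le\delta/2$. Hence $Pr^\pi(\phi)\le\delta$ for every $\pi$.

*(c).* Run the learner on a simulation of the MDP from (b), stopping both the learner and its policy at their polynomial time bounds. Estimate the satisfaction probability of the returned policy within $\delta/3$ by sampling, and accept if the estimate exceeds $3\delta/2$. This decides a PSPACE-hard problem with bounded error. ∎

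### J. Proof of Theorem 3

A depth-first evaluation of the tree of histories computes $\max_\pi Pr^\pi(\phi)$ in polynomial space.

For hardness, take a quantified Boolean formula with variables $\theta_1,\dots,\theta_n$ and a 3-CNF matrix. Apply Lemma 7 with $m=2n$. The MDP emits $X[x]$ as follows. For each $k$, the variable $\theta_k$ is chosen by the policy if it is existential and by a fair coin otherwise. A fresh fair coin $r_k$ is then drawn, and
$$x_{2k-1}=r_k,\qquad x_{2k}=r_k\oplus\theta_k.$$
Under every policy, each $x_j$ is marginally a fair bit.

Substituting $\theta_k=x_{2k-1}\oplus x_{2k}$ turns each clause into eight clauses with six literals over $x$. After the last window, the MDP draws one of these clauses uniformly, and the policy selects one of its six literal positions. The MDP then draws one of the six positions uniformly. If that position holds the literal $l$, the MDP completes the run according to $D_l^+$ when the position is the selected one, and according to $D_l^-$ otherwise. By (i) and (ii), the MDP has polynomial size.

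Let $A(x)$ be the average of $A_l^-(x)$ over all clauses and positions. By (iii),
$$Pr^\pi(\phi)=\mathbb E[A(x)]+\frac\Delta6\,Pr^\pi(\text{the selected literal is true}).$$
Since $A$ is affine and every $x_j$ is fair, $\mathbb E[A(x)]$ equals $A_0=\tfrac12\big(A(0,\dots,0)+A(1,\dots,1)\big)$ for every policy. This number is computable in polynomial time by propagating distributions on $\mathbb M$ column by column.

The threshold $p_{thres}=A_0+\Delta/6$ is therefore feasible if and only if some policy satisfies the matrix with probability one. This holds if and only if the quantified formula is true. ∎
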